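# The Approximation Ratio of Randomized Relaxation for the MaxFS Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the following question:

> *A randomized relaxation method is run on a possibly infeasible system $A\mathbf x\ge\mathbf b$ of $m$ inequalities in $n$ variables. How many of them does it satisfy after polynomially many iterations?*

The problem of satisfying the largest possible number $m^*$ of inequalities is known as MaxFS. An elementary algorithm approximates it within a factor of 2 [5]. On the other hand, for every $\varepsilon>0$ it is NP-hard to distinguish $m^*\ge(1-\varepsilon)m$ from $m^*\le(\frac12+\varepsilon)m$ [8, 11].

Amaldi, Belotti and Hauser [3] attack very large instances with randomized thermal relaxation (RTR), which combines the relaxation method of Agmon, Motzkin and Schoenberg [2, 17] with the thermal perceptron [9]. For homogeneous systems and slow cooling, they prove that an optimum is almost surely found. Their probability bound becomes nontrivial only after $m^{2\gamma}$ iterations, where $\gamma$ exceeds the square of a condition number that can be exponential in the input length. Other analyses concern distances and residuals [7, 14], the size of the iterates [4, 12], or the number of mistakes relative to the hinge loss of a comparison vector [15]. We know of no approximation guarantee for a relaxation method applied to MaxFS. Even on feasible systems, classical relaxation can take exponential time to finish [10].

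For the classical step-length rule the question has an exact answer. Let each iteration draw an inequality uniformly at random and, if it is violated, move $\lambda$ times the distance to its hyperplane, where $1<\lambda\le2$. We prove that *on every system, from almost every starting point, the iterates satisfy on average at least a fraction $1-1/\lambda$ of the inequalities.*

This fraction is approached to within $\varepsilon$ after $O(n/\varepsilon)$ iterations, up to a logarithmic factor, if either the starting point is randomly perturbed or a feasibility tolerance is allowed. The size of the perturbation or tolerance enters only the logarithm, and neither $m$ nor a condition number appears. For each rational $\lambda$ we also construct almost feasible systems on which, with high probability, no iterate does appreciably better for exponentially many iterations.

These results do not improve on the factor 2 for MaxFS. They show that the relaxation method, which never consults the objective when it moves, has ratio exactly $1-1/\lambda$, and attains the hardness threshold at $\lambda=2$.

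The same argument gives constant guarantees in three further cases: thermal variants whose temperature stays at least proportional to the average violation, sampling without replacement, and the unit-step algorithm of [3] at high temperature. In these cases we do not determine the best constants. Cyclic selection has no constant guarantee.

Section 2 describes the methods, Section 3 proves the guarantees, and Section 4 gives the instances that limit them.

## 2 Over-relaxed and thermal relaxation methods

Each inequality is scaled so that its row $\mathbf a_k$ has unit length. Its *violation* at $\mathbf x$ is $v_k(\mathbf x)=\max\{0,b_k-\mathbf a_k\cdot\mathbf x\}$. We write $\bar v(\mathbf x)$ for the average violation of the violated inequalities, with $\bar v(\mathbf x)=0$ if there are none. The fraction of inequalities satisfied within a tolerance $\delta\ge0$ is
$$s^\delta(\mathbf x):=\frac1m\#\{k:\ \mathbf a_k\cdot\mathbf x\ge b_k-\delta\},\qquad s:=s^0 .$$

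At iteration $i$ an index $k_i$ is selected. If the corresponding inequality is violated, then
$$\mathbf x_{i+1}=\mathbf x_i+\eta_i\mathbf a_{k_i}\quad\text{with probability}\quad p_i=\tau_i\exp\bigl(-v_{k_i}(\mathbf x_i)/t_i\bigr),\tag{2.1}$$
and we say that an *update* occurs. Otherwise $\mathbf x_{i+1}=\mathbf x_i$. The factors $\tau_i\in(0,1]$ are fixed in advance, while the *temperatures* $t_i\in(0,\infty]$ may depend on the past. A *ratchet vector* stores the best iterate so far. Since $m^*\le m$, a lower bound on $s$ at the ratchet vector is also a lower bound on the approximation ratio.

Following [3], we distinguish variants by three rules:

- **Selection.** The index is drawn uniformly with replacement, drawn without replacement within each cycle of $m$ iterations, or taken in cyclic order.
- **Step length.** We use either the classical rule $\eta_i=\lambda v_{k_i}(\mathbf x_i)$ or unit steps $\eta_i=1$.
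- **Decision.** The algorithm analyzed in [3] has $\tau_i=t_i/t_0$. We call a method *plain* if $\tau_i\equiv1$ and $t_i\equiv\infty$, so that $p_i\equiv1$.

Our only assumption on the temperatures is that, for some constant $\beta\ge0$,
$$\bar v(\mathbf x_i)/t_i\le\beta\qquad\text{at every iteration considered.}\tag{2.2}$$
We put $\alpha:=e^{-\beta}$, so plain methods have $\alpha=1$. Condition (2.2) is close in spirit to the implementation in [3], which repeatedly rescales the temperature by the average violation.

Some condition of this kind is needed. On the system $x\ge B$, $-x\ge B$, started in $[-1,1]$ with temperatures at most $t_0$, the probability of any update in $T$ iterations is at most $Te^{-(B-1)/t_0}$.

Let $\mathcal F_i$ denote the history before $k_i$ is drawn. Under uniform selection with replacement, (2.2) and Jensen's inequality give
$$\mathbb P[\text{update at iteration }i\mid\mathcal F_i]\ \ge\ \alpha\tau_i\bigl(1-s(\mathbf x_i)\bigr).\tag{2.3}$$
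We measure the quality of a run by the weighted average
$$\bar s^{\,\delta}_T:=\frac1{\Gamma_T}\sum_{i=0}^{T-1}\tau_i\,s^\delta(\mathbf x_{i+1}),\qquad \Gamma_T:=\sum_{i=0}^{T-1}\tau_i,\qquad \bar s_T:=\bar s_T^{\,0}.$$
The ratchet vector is at least as good as this average.

## 3 Probabilistic approximation guarantees

We begin with the classical step-length rule.

**Algorithm 1.** *Fix $\lambda\in(1,2]$. For $i=0,1,\dots$:*

*i) draw $k_i$ uniformly from $\{1,\dots,m\}$, independently of the past;*

*ii) apply (2.1) with $\eta_i=\lambda v_{k_i}(\mathbf x_i)$ and a temperature satisfying (2.2);*

*iii) replace the ratchet vector by $\mathbf x_{i+1}$ if this point satisfies more inequalities.*

The idea of the analysis is to read the plain method backwards. After each iteration, the inequality just selected is satisfied. A point $\mathbf y$ can therefore be entered only through the fraction $s(\mathbf y)$ of inequalities that it satisfies. Each of these offers two routes: nothing moved, or an update took place and multiplied volumes by $\lambda-1$. So one iteration multiplies Lebesgue measure at $\mathbf y$ by
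$$s(\mathbf y)\Bigl(1+\frac1{\lambda-1}\Bigr)=\frac{s(\mathbf y)}{1-1/\lambda}.$$
If $s$ stayed below $1-1/\lambda$, the iterates would have to spread over an exponentially growing volume. But they can reach only a polynomially growing one.

**Theorem 2.** *Let Algorithm 1 be applied to an arbitrary system $A\mathbf x\ge\mathbf b$. Let $\bar{\mathbf x}\in\mathbb R^n$, $V:=\max_kv_k(\bar{\mathbf x})$, $\delta,\varepsilon>0$, and*
$$\sigma:=\frac{\alpha(\lambda-1)}{1+\alpha(\lambda-1)},$$
*which equals $1-1/\lambda$ for the plain method.*

*i) If $\mathbf x_0$ is uniformly distributed in the ball of radius $\delta$ about $\bar{\mathbf x}$, then for all $T\ge1$,*
$$\mathbb P\bigl[\bar s_T\le\sigma-\varepsilon\bigr]\le\Bigl(1+\frac{2VT}\delta\Bigr)^ne^{-\varepsilon\Gamma_T}.$$

*ii) If $\mathbf x_0=\bar{\mathbf x}$, the same bound holds with $\bar s^{\,2\delta}_T$ in place of $\bar s_T$.*

*iii) For the plain method and Lebesgue-almost every $\mathbf x_0$, almost surely*
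$$\liminf_{T\to\infty}\Bigl(\prod_{i=1}^Ts(\mathbf x_i)\Bigr)^{1/T}\ge1-\frac1\lambda .$$
*With $s^\delta$ in place of $s$, this holds for every $\mathbf x_0$.*

When $\tau_i\equiv1$, the failure probability in i) and ii) drops below $2^{-n}$ after
$$T=O\Bigl(\frac n\varepsilon\,\log\Bigl(2+\frac{nV}{\varepsilon\delta}\Bigr)\Bigr)$$
iterations. Part iii) and the strong law for bounded martingale differences also show that, from almost every start, the long-run proportion of iterations in which the plain method moves is at most $1/\lambda$.

The proof uses two lemmas. The first is a discrete form of the integral fluctuation relations of statistical physics [6, 13], which are closely related to the positivity of entropy production [18]. Backward counting also underlies Moser's entropy compression [16] and its extension to local search [1], where it proves termination under local conditions on the constraints. Here we use it to bound an objective along a run that need not terminate.

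**Lemma 3.** *Let $\nu$ be a measure on $\mathbb R^n$, and let $(\mathbf y_i)$ be adapted to a filtration $(\mathcal F_i)$, with the law of $\mathbf y_0$ at most $C\nu$. Let $Z_i:\mathbb R^n\to[0,\infty)$ be measurable. Suppose that for every $i$ and every measurable $f:\mathbb R^n\to[0,\infty]$ there is a deterministic measurable function $Q_if\ge0$ such that*
$$\mathbb E[f(\mathbf y_{i+1})\mid\mathcal F_i]\le Q_if(\mathbf y_i)\qquad\text{and}\qquad\int Q_if\,d\nu\le\int fZ_i\,d\nu .$$
*If $\mathbf y_T\in\Omega$ almost surely, then for all $\vartheta>0$,*
$$\mathbb P\Bigl[\prod_{i=0}^{T-1}Z_i(\mathbf y_{i+1})\le\vartheta\Bigr]\le C\,\nu(\Omega)\,\vartheta .$$

*Proof.* We use the conventions $1/0=\infty$ and $0\cdot\infty=0$, and set $W_j:=\prod_{i<j}1/Z_i(\mathbf y_{i+1})$. We claim that $\mathbb E[W_jf(\mathbf y_j)]\le C\int f\,d\nu$ for all measurable $f\ge0$. For $j=0$ this is the assumption on $\mathbf y_0$. If it holds for $j$, then
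$$\mathbb E[W_{j+1}f(\mathbf y_{j+1})]\le\mathbb E\bigl[W_j\,Q_j(f/Z_j)(\mathbf y_j)\bigr]\le C\int Q_j(f/Z_j)\,d\nu\le C\int f\,d\nu .$$
Taking $f=\mathbf 1_\Omega$ gives $\mathbb E W_T\le C\nu(\Omega)$, and Markov's inequality completes the proof. □

The second lemma records the standard nonexpansiveness of relaxation steps and the resulting bound on the region they can reach.

**Lemma 4.** *For $\lambda\in(1,2]$, the maps $P_k(\mathbf x):=\mathbf x+\lambda v_k(\mathbf x)\mathbf a_k$ are nonexpansive. Any run with $\eta_i=\lambda v_{k_i}(\mathbf x_i)$ satisfies $\|\mathbf x_T-\bar{\mathbf x}\|\le\|\mathbf x_0-\bar{\mathbf x}\|+2VT$.*

*Proof.* The map $P_k$ fixes the component orthogonal to $\mathbf a_k$. It acts on the remaining coordinate by a continuous piecewise linear function with slopes $1$ and $1-\lambda$, so it is nonexpansive. Hence $\|P_k(\mathbf x)-\bar{\mathbf x}\|\le\|\mathbf x-\bar{\mathbf x}\|+\|P_k(\bar{\mathbf x})-\bar{\mathbf x}\|\le\|\mathbf x-\bar{\mathbf x}\|+2V$. □

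*Proof. (Theorem 2)* Let $R_k(\mathbf y):=\mathbf y+\lambda(b_k-\mathbf a_k\cdot\mathbf y)\mathbf a_k$ be the affine map that performs an update. Its linear part has norm at most 1 and determinant $1-\lambda$.

We treat i) and ii) together by means of an auxiliary sequence $(\mathbf y_i)$. In case i), put $\mathbf y_0:=\mathbf x_0$ and $\delta':=0$. In case ii), put $\delta':=\delta$, draw $\mathbf y_0$ uniformly from the ball of radius $\delta$ about $\bar{\mathbf x}$, independently of the run, and include it in $\mathcal F_0$. Set $\mathbf y_{i+1}:=R_{k_i}(\mathbf y_i)$ if the algorithm performs an update at iteration $i$, and $\mathbf y_{i+1}:=\mathbf y_i$ otherwise. Then $\|\mathbf y_i-\mathbf x_i\|\le\delta'$ for all $i$, so
$$s(\mathbf x_i)\le s^{\delta'}(\mathbf y_i)\le s^{2\delta'}(\mathbf x_i).\tag{3.1}$$

Let $H_k:=\{\mathbf y:\mathbf a_k\cdot\mathbf y\ge b_k-\delta'\}$. Since $\lambda>1$, an update makes the selected inequality hold at $\mathbf x_{i+1}$, and therefore places $\mathbf y_{i+1}$ in $H_{k_i}$. Given $\mathcal F_i$, an update with any particular index has probability at most $\tau_i/m$. The probability of no update is bounded using (2.3) and (3.1). Thus the first hypothesis of Lemma 3 holds with
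$$Q_if(\mathbf y):=\Bigl(1-\alpha\tau_i\bigl(1-s^{\delta'}(\mathbf y)\bigr)\Bigr)f(\mathbf y)+\frac{\tau_i}m\sum_{k=1}^m(f\mathbf 1_{H_k})\bigl(R_k(\mathbf y)\bigr).$$

Let $\nu$ be Lebesgue measure. A change of variables in each term of the sum, together with $\frac1m\sum_k\mathbf 1_{H_k}=s^{\delta'}$, gives $\int Q_if\,d\nu=\int fZ_i\,d\nu$, where
$$Z_i=1-\alpha\tau_i(1-s^{\delta'})+\frac{\tau_i\,s^{\delta'}}{\lambda-1}=1+\tau_i\Bigl(\alpha+\frac1{\lambda-1}\Bigr)(s^{\delta'}-\sigma).\tag{3.2}$$
By Lemma 4, in both cases $\mathbf y_T$ lies in the ball $\Omega$ of radius $\delta+2VT$ about $\bar{\mathbf x}$. We may therefore take
$$C\nu(\Omega)=(1+2VT/\delta)^n.\tag{3.3}$$

Suppose that $\bar s^{\,2\delta'}_T\le\sigma-\varepsilon$. Using $1+u\le e^u$, (3.1) and $\alpha+1/(\lambda-1)\ge1$, we obtain $\prod_{i<T}Z_i(\mathbf y_{i+1})\le e^{-\varepsilon\Gamma_T}$. Parts i) and ii) now follow from Lemma 3.

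For the plain method, (3.2) reduces to $Z_i=s^{\delta'}/\sigma$. Lemma 3 and (3.1) then give
$$\mathbb P\Bigl[\Bigl(\prod_{i=1}^Ts^{2\delta'}(\mathbf x_i)\Bigr)^{1/T}\le e^{-\varepsilon}\sigma\Bigr]\le(1+2VT/\delta)^ne^{-\varepsilon T}.$$
The right-hand side is summable in $T$, so the Borel–Cantelli lemma applies for every $\varepsilon>0$. In case i), Fubini's theorem and a countable cover of $\mathbb R^n$ by balls yield the first claim of iii). Case ii) yields the second, because $\delta$ is arbitrary. □

The implementation in [3] passes through the inequalities in random cycles. This costs at most a factor $e$, and almost nothing while $T\ll m$.

**Proposition 5.** *Let the plain method with $\eta_i=\lambda v_{k_i}(\mathbf x_i)$, $\lambda\in(1,2]$, use an independent uniform permutation in each cycle of $m$ iterations. With $\mathbf x_0$ as in Theorem 2 i),*
$$\mathbb P\Bigl[\max_{1\le i\le T}s(\mathbf x_i)\le e^{-\varepsilon}\Bigl(1-\frac1\lambda\Bigr)\max\Bigl\{\frac1e,\,1-\frac Tm\Bigr\}\Bigr]\le\Bigl(1+\frac{2VT}\delta\Bigr)^ne^{-\varepsilon T}.$$

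*Proof.* Use the preceding notation with $\delta'=0$, and let $j(i):=i\bmod m$. Given $\mathcal F_i$, each index is selected with probability at most $1/(m-j(i))$. Moreover, $\mathbf x_{i+1}$ lies in $H_{k_i}$ and equals either $\mathbf x_i$ or $R_{k_i}(\mathbf x_i)$. Lemma 3 therefore applies with
$$Q_if=\frac1{m-j(i)}\sum_{k=1}^m\bigl[f\mathbf 1_{H_k}+(f\mathbf 1_{H_k})\circ R_k\bigr],\qquad Z_i=\frac m{m-j(i)}\cdot\frac s{1-1/\lambda}.$$
The factors $m/(m-j)$ increase within a cycle, and their product over a cycle is $m^m/m!\le e^m$. Their product over the first $T$ iterations is thus at most $e^T$. If $T<m$, it is also at most $(1-T/m)^{-T}$. The claim follows from (3.3). □

We now turn to the algorithm analyzed in [3], which applies unit steps to $A\mathbf x>\mathbf 0$. In this setting $s$ counts the rows with $\mathbf a_k\cdot\mathbf x>0$, and all other rows are violated. A Gaussian weight takes the place of volume, and no perturbation or tolerance is needed.

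**Theorem 6.** *Let (2.1) be applied to $A\mathbf x>\mathbf 0$ with $\eta_i\equiv1$, $\|\mathbf x_0\|=1$, uniform selection with replacement, and temperatures satisfying (2.2). Put $\sigma':=\alpha^2/(4+\alpha^2)$, which equals $1/5$ for the plain method. Then for all $T\ge1$ and $\varepsilon>0$,*
$$\mathbb P\bigl[\bar s_T\le\sigma'-\varepsilon\bigr]\le\frac2\alpha\binom{T+m}me^{-2\varepsilon\Gamma_T}.$$

*Proof.* Let $r:=2/\alpha$, and let $\nu$ give mass $r^{-\|\mathbf x\|^2}$ to each point $\mathbf x$ of the countable set $\mathbf x_0+\sum_k\mathbb Z\mathbf a_k$. By (2.3), in Lemma 3 we can take $\mathbf y_i=\mathbf x_i$, $C=r$ and
$$Q_if(\mathbf x)=\bigl(1-\alpha\tau_i(1-s(\mathbf x))\bigr)f(\mathbf x)+\frac{\tau_i}m\sum_{k:\ \mathbf a_k\cdot\mathbf x\le0}f(\mathbf x+\mathbf a_k).$$

If $\mathbf y=\mathbf x+\mathbf a_k$ and $\mathbf a_k\cdot\mathbf x\le0$, then $\mathbf a_k\cdot\mathbf y\le1$ and $\nu(\mathbf x)/\nu(\mathbf y)=r^{2\mathbf a_k\cdot\mathbf y-1}$. This ratio is at most $r$ if $\mathbf y$ satisfies inequality $k$, and at most $1/r$ if it does not. Hence the second hypothesis of Lemma 3 holds with
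$$Z_i=1-\alpha\tau_i(1-s)+\tau_i\Bigl(rs+\frac{1-s}r\Bigr)=1+\tau_i\Bigl(\frac2\alpha+\frac\alpha2\Bigr)(s-\sigma').$$

The iterate $\mathbf x_T$ is determined by the numbers of updates made with each row. It therefore takes at most $\binom{T+m}m$ values, each of mass at most 1. Finally, $\bar s_T\le\sigma'-\varepsilon$ implies $\prod_{i<T}Z_i(\mathbf x_{i+1})\le e^{-2\varepsilon\Gamma_T}$, because $2/\alpha+\alpha/2\ge2$. □

A unit-step update increases $\|\mathbf x\|^2$ by at most 1, so $\bar v(\mathbf x_i)\le\sqrt{i+1}$. Consider a linear schedule with $\tau_i=t_i/t_0=1-i/(2T)$ and $t_0\ge2\sqrt T/\beta$. It satisfies (2.2) for $i<T$ and has $\Gamma_T\ge T/2$. Taking $\beta$ of order $\varepsilon$, the ratchet vector satisfies $(\frac15-\varepsilon)m$ inequalities with high probability after $T=O(m\varepsilon^{-1}\log\varepsilon^{-1})$ iterations.

## 4 Some worst-case instances

All methods in this section are plain. The systems are written with unnormalized rows, which are scaled before the run. We write $g^+=\max\{g,0\}$ and $g^-=\max\{-g,0\}$.

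**Random selection with classical steps.** Suppose that the slack of an inequality is pushed down at constant speed. An update turns a violation $v$ into a slack $(\lambda-1)v$. The inequality then stays satisfied $\lambda-1$ times as long as it was violated, which is a fraction $1-1/\lambda$ of the time. We produce such a drift with two nearly opposite inequalities.

**Theorem 7.** *Let $\lambda\in(1,2]$ be rational, $\varepsilon\in(0,1)$ and $\sigma=1-1/\lambda$. The plain version of Algorithm 1 has the following properties.*

*i) There is a rational system with $m^*\ge(1-\varepsilon)m$ such that, on a nonempty open set of starting points (all of $\mathbb R^n$ if $\lambda<2$),*
$$\limsup_{T\to\infty}\frac1T\sum_{i<T}\mathbb E\,s^1(\mathbf x_i)\le\sigma+\varepsilon .$$

*ii) There is $c>0$ such that for infinitely many $m$ there exist a system with $n\le m$ and $m^*\ge(1-\varepsilon)m$, and a point $\bar{\mathbf x}$, with the following property. From any start within distance $1/4$ of $\bar{\mathbf x}$,*
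$$\mathbb P\bigl[s^{1/2}(\mathbf x_i)\le\sigma+\varepsilon\ \text{ for all }i\le e^{cm}\bigr]\ge1-2e^{-cm}.$$
*The coefficients belong to a finite set of rationals depending only on $\lambda$ and $\varepsilon$, and each coordinate of $\bar{\mathbf x}$ has $O(m)$ bits.*

Thus the constant in Theorem 2 is best possible for the plain method, both in the long run and for the ratchet vector.

*Proof.* i) For $\lambda=2$, take the feasible system $w\ge0$, $-w\ge0$ and any start with $|w|>1$. Then $s^1=1/2$ throughout.

Let $\lambda<2$, and put $\omega:=2/\lambda-1\in(0,1)$. Choose integers $M\ge9/\varepsilon$ and $N\ge6M/\varepsilon$, and a small rational $\mu\in(0,1]$. In the variables $\xi_1,\dots,\xi_N,w$, with $S:=\sum_k\xi_k$, consider
$$\xi_k\ge0\quad(k=1,\dots,N),\qquad \pm w-\mu S\ge\frac\omega{2\mu}\quad(M\text{ copies for each sign}).\tag{4.1}$$
We call the last $2M$ inequalities the *driving rows*. Omitting $\xi_1\ge0$ leaves a feasible system, so $m^*\ge m-1\ge(1-\varepsilon)m$.

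Put $\zeta:=2\mu w$. Selecting a driving row with sign $\pm$ lowers every $\xi_k$ by $d_\pm$ and replaces $\zeta$ by $\zeta\pm2d_\pm$, where
$$d_\pm=\frac{\lambda\,(\omega\mp\zeta+2\mu^2S)^+}{2(1+N\mu^2)} .$$

Fix a starting point and write $\langle f\rangle:=\limsup_T\frac1T\sum_{i<T}\mathbb Ef(\mathbf x_i)$. This functional is monotone and subadditive. By telescoping, any function $\Phi$ that is bounded below satisfies
$$\sum_{k=1}^m\bigl[\Phi(P_k(\mathbf x))-\Phi(\mathbf x)\bigr]\le g(\mathbf x)-f(\mathbf x)\ \text{ for all }\mathbf x\quad\Longrightarrow\quad\langle f\rangle\le\langle g\rangle.\tag{4.2}$$
We apply (4.2) to four functions. Implied constants depend only on $\lambda$, $M$ and $N$.

*First,* take $\Phi=\|\mathbf x\|^2$. A normalized row with right-hand side $b$ and violation $v$ changes $\Phi$ by
$$2\lambda bv-\lambda(2-\lambda)v^2\le O(\mu^{-2})-\tfrac12\lambda(2-\lambda)v^2 .$$
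Hence $\langle v_k^2\rangle=O(\mu^{-2})$ for every row. Now $S^-\le\sum_k\xi_k^-$, and $d_\pm$ is at most $2\mu$ times the violation of the corresponding normalized row. With $D:=d_++d_-$, it follows that
$$\langle(S^-)^2\rangle=O(\mu^{-2}),\qquad\langle D^2\rangle=O(1).$$

*Second,* take $\Phi=\sum_k\xi_k^2$. The rows $\xi_k\ge0$ do not increase $\Phi$, and the driving rows contribute at most $M(ND^2+2DS^--2DS^+)$ in total. Since $2DS^-\le D^2/\mu+\mu(S^-)^2$, we get $\langle DS^+\rangle=O(1/\mu)$. Whenever $S\ge0$ we have $D\ge\omega/(1+N)$. Together with the bound on $S^-$, this gives
$$\langle|S|\rangle=O(1/\mu).\tag{4.3}$$

*Third,* take $\Phi=h:=\bigl||\zeta|-1\bigr|$. The quantities $d^0_\pm:=\frac\lambda2(\omega\mp\zeta)^+$ satisfy
$$|d_\pm-d_\pm^0|\le\mathcal E:=2N\mu^2(1+h+|S|).$$
By symmetry, assume $\zeta\le0$. Then
$$d^0_+=1+\tfrac\lambda2(|\zeta|-1),\qquad 0\le d_-^0\le(1-|\zeta|)^+.\tag{4.4}$$
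The move $\zeta\mapsto\zeta+2d_+^0=1+(\lambda-1)(|\zeta|-1)$ multiplies $h$ by $\lambda-1$, and the move $\zeta\mapsto\zeta-2d^0_-$ does not increase $h$. So the sum in (4.2) is at most $M(4\mathcal E-(2-\lambda)h)$. Once $16N\mu^2\le2-\lambda$, this is at most
$$M\Bigl(8N\mu^2(1+|S|)-\tfrac12(2-\lambda)h\Bigr).$$
By (4.3), we conclude that $\langle h\rangle=O(\mu)$ and $\langle\mathcal E\rangle=O(\mu)$.

*Fourth,* take $\Phi=\Psi(\xi_k)$ for a fixed $k\le N$, where
$$\Psi(g):=\sigma g^-+(1-\sigma)g^++\min\{1,\max\{-2,g\}\}.$$
This function is 2-Lipschitz and bounded below. Checking the cases $g<-1$, $|g|\le1$ and $g>1$ gives
$$\Psi(g-1)-\Psi(g)\le\sigma-\mathbf 1[g\ge-1].$$
An update with the row $\xi_k\ge0$ preserves $\sigma\xi_k^-+(1-\sigma)\xi_k^+$, because $(1-\sigma)(\lambda-1)=\sigma$. It therefore raises $\Phi$ by at most 3. The rows $\xi_l\ge0$ with $l\ne k$ leave $\Phi$ unchanged. By (4.4), one of $d_+,d_-$ is within $h+\mathcal E$ of 1, and the other is within $h+\mathcal E$ of 0. Thus the sum in (4.2) is at most
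$$3+M\bigl(\sigma-\mathbf 1[\xi_k\ge-1]+4(h+\mathcal E)\bigr).$$
It follows that $\langle\mathbf 1[\xi_k\ge-1]\rangle\le\sigma+3/M+O(\mu)$.

Counting all driving rows as satisfied, we obtain
$$\langle s^1\rangle\le\sigma+\frac3M+\frac{2M}N+O(\mu),$$
which is at most $\sigma+\varepsilon$ for small $\mu$.

ii) Apply i) with $\varepsilon':=\varepsilon/4$. Let the resulting system have $\ell$ rows, and let $(G_j)$ be its run from a fixed point of the open set in i). Take $K$ copies of this system on disjoint variables, so that $m=K\ell$. Put $T:=\lfloor e^{\varepsilon'^2K}\rfloor$ and $L:=\lceil T/\varepsilon'\rceil$. For large $K$ we have
$$\sum_{j<L}\mathbb Es^1(G_j)\le(\sigma+2\varepsilon')L .$$

Start the copies at independent samples of $G_J$, where $J$ is uniform on $\{0,\dots,L-1\}$ and independent of $(G_j)$. After $j\le T$ selections within a copy, its state has the law of $G_{J+j}$, and
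$$\mathbb Es^1(G_{J+j})\le\sigma+2\varepsilon'+T/L\le\sigma+3\varepsilon' .$$
Conditionally on the sequence of copies selected, the copies are independent. Hoeffding's inequality gives $\mathbb P[s^1(\mathbf x_i)>\sigma+\varepsilon]\le e^{-2\varepsilon'^2K}$ for each $i\le T$. The probability that this happens for some $i\le T$ is therefore at most $2e^{-cm}$, where $c:=\varepsilon'^2/\ell$.

Some value $\hat{\mathbf x}$ of the random starting point obeys the same bound. By Lemma 4 its coordinates are $O(L)$, so there is a point $\bar{\mathbf x}$ within distance $1/4$ of it whose coordinates have $O(m)$ bits. A run started within $1/4$ of $\bar{\mathbf x}$ stays within $1/2$ of the run from $\hat{\mathbf x}$ with the same selections, again by Lemma 4. Its value of $s^{1/2}$ is thus bounded by the value of $s^1$ along that run. □

The assumption $\lambda>1$ cannot be dropped. Let the $\mathbf a_k$ be the vertices of a regular simplex centered at the origin, and let $b_k=1$, so that $m^*=m-1$. For $0<\lambda\le1$, an update leaves the selected slack nonpositive and strictly lowers all the others. From any start near the origin, at most one inequality is ever satisfied.

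**Cyclic selection.** Randomization is also essential. For every $\lambda\in(1,2]$ and $m\ge3$, we give a system with $m^*\ge m-1$ and an open set of starting points from which the cyclic method never satisfies more than two inequalities. The variables are $\xi_1,\dots,\xi_m$, with indices modulo $m$.

For $\lambda<2$, take $\xi_{k+1}-\xi_k\ge1$ for all $k$. Any slacks $g_k=\xi_{k+1}-\xi_k-1$ with sum $-m$ can be realized. Let $v:=2/(2-\lambda)>2$, and suppose that when row $k$ is selected,
$$g_{k-1}=v-2,\qquad g_k=-v,\qquad g_j=-1\ \text{ for all other }j .$$
The update adds $\lambda v=2v-2$ to $g_k$ and subtracts $v-1$ from $g_{k-1}$ and $g_{k+1}$. This reproduces the pattern with $k+1$ in place of $k$. Only one inequality holds at any time, and by Lemma 4 at most one holds along any sufficiently close run.

For $\lambda=2$, take $\xi_{k+1}-\xi_k\ge0$, so that an update exchanges two neighboring entries. Start from $\xi_1>\dots>\xi_m$ with row 1. The largest entry travels around the ring forever, while the others keep their cyclic order. At most two inequalities hold at any time.

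**Unit steps.** The constant $1/5$ in Theorem 6 cannot be raised above $1/3$. Put $\mu:=2^{-K}$, and consider the feasible system
$$\pm\xi_j-\mu w>0\qquad(j=1,\dots,K),$$
started at $\xi=\mathbf 0$, $w=1$. For the first $2^K-1$ iterations we have $0<w\le1$, and each $\xi_j$ is either $0$ or $\pm(1+\mu^2)^{-1/2}$. If $\xi_j=0$, both of its rows are violated. Otherwise exactly one is, and selecting that row resets $\xi_j$ to 0.

Thus $s=Y/(2K)$, where $Y$ is the number of nonzero $\xi_j$. In each iteration, $Y$ rises by one with probability $1-Y/K$ and falls by one with probability $Y/(2K)$. This chain is reversible with respect to the binomial law $\pi$ with parameters $K$ and $2/3$.

Fix $\varepsilon\in(0,1/6)$, let $y_0$ be a mode of $\pi$, and put $y_1:=\lceil(\frac23+2\varepsilon)K\rceil$. For large $K$, the chain must pass through $y_0$ before it reaches $y_1$. By stationarity and Hoeffding's inequality, the probability of being at $y_1$ any given number of steps after leaving $y_0$ is at most
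$$\pi(y_1)/\pi(y_0)\le(K+1)e^{-8\varepsilon^2K}.$$
By a union bound, with probability tending to one as $K\to\infty$, no iterate among the first $e^{\varepsilon^2K}$ satisfies a fraction $\frac13+\varepsilon$ of the inequalities.

| Step length | Selection | Guaranteed ratio | Upper bound |
|---|---|---|---|
| $\lambda v$, $1<\lambda\le2$ | with replacement | $1-1/\lambda$ | $1-1/\lambda$ |
| $\lambda v$, $1<\lambda\le2$ | random cycles | $(1-1/\lambda)/e$ | not determined |
| $\lambda v$, $1<\lambda\le2$ | cyclic | no positive constant | $2/(m-1)$ |
| $1$, on $A\mathbf x>\mathbf 0$ | with replacement | $1/5$ | $1/3$ |

Table 1: Worst-case approximation ratios of plain methods after polynomially many iterations, up to an arbitrarily small $\varepsilon$. The guarantees in the first two rows use a perturbed starting point, and the upper bound in the first row is proved for rational $\lambda$.

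We do not know whether random cycles always attain $1-1/\lambda$, whether the ratio for unit steps is exactly $1/3$, or whether the loss through $\alpha$ in the thermal bounds is necessary.
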